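# Cost Partitioning over Small Merge-and-Shrink and Cartesian Abstractions Cannot Replace Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Pommerening et al. (2021) suggest that Dantzig-Wolfe decomposition could solve planning tasks without search, by discovering abstractions until their optimal cost partitioning is perfect in the initial state. We prove that this can require huge abstractions even where search is trivial. We construct unit-cost tasks with $n+1$ variables and polynomial size in which the maximum of two cost partitions over projections to at most two variables is perfect in every reachable state except the initial one. In the initial state, general cost partitioning over *all* merge-and-shrink and Cartesian abstractions of size up to $2^{\varepsilon n^{1/3}}$, for a constant $\varepsilon>0$, yields only an $O(\sqrt{\log n/n})$ fraction of the optimal plan cost. The bound is unconditional. It holds for every consistent, goal-aware heuristic that adds up at most $2^{\varepsilon n^{1/3}}$ real-valued functions of such abstractions, so it also limits transition cost partitioning and potential heuristics. Two further task families give larger gaps and a separation for integer operator counts, with projections to four and five variables on the side of search.

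## Introduction

An optimal planner has to find a plan and establish that no cheaper one exists. In A\*, the second job is shared between an admissible heuristic and the search. Many strong heuristics add up abstraction heuristics under a cost partition (Katz and Domshlak 2010), possibly with negative costs (Pommerening et al. 2015).

Pommerening et al. (2021) compute optimal cost partitions with Dantzig-Wolfe decomposition. Their master problem proposes an operator count, and an abstraction contributes a column if it has no flow consistent with that count. Abstractions can therefore be generated on demand, and the authors propose to let the method range over all of them and use it as a planner. The hope is that a few well-chosen small abstractions can do the work of the search. There is some reason for this hope. As we recall below, a search with one fixed cost partition can always be absorbed into a sum of small abstraction functions, at the price of one summand per expanded state.

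We show that this fails as soon as the search may use two cost partitions. In our tasks the initial state has two successors, and after it is expanded, projections to at most two variables give perfect estimates. Avoiding this one expansion requires merge-and-shrink or Cartesian abstractions of size $2^{\Omega(n^{1/3})}$, however many are used and however they are selected. Better algorithms for pricing or for discovering abstractions cannot change this. Neither can a master problem that counts transitions instead of operators, unless the total size of its abstractions is $2^{\Omega(n^{1/3})}$.

Earlier limits concern additive pattern databases with non-negative costs (Helmert and Mattmüller 2008) or single merge-and-shrink representations (Helmert, Röger, and Sievers 2015). Corrêa and Pommerening (2019) study the size of perfect potential heuristics empirically. We know of no earlier unconditional superpolynomial bound for general cost partitioning over merge-and-shrink abstractions with different merge trees. Assumptions such as $\mathrm{NP}\neq\mathrm{coNP}$ exclude short optimality proofs for some tasks, but they exclude short searches just as well and so do not separate the two.

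There are two obstacles to a proof. Different merge trees have no common split of the variables, and negative costs permit enormous summands that cancel. We deal with both by measuring matrix rank under a random split. This idea is due to Raz (2009) and was applied to sums of ordered branching programs by Ramya and Rao (2020) and Chatterjee et al. (2024). We combine it with bounds that consistency imposes on the sum as a whole. The underlying intuition, that a disjunction of two simple threshold tests need not be simple, goes back to Minsky and Papert (1969).

Our results are asymptotic and concern constructed tasks. They do not say how the method behaves on benchmarks.

We first introduce notation and state the main theorem. We then describe the tasks, prove the lower bound, and present two extensions.

## Background

### Planning

A planning task has finite-domain variables, an initial state $I$, a goal and a set $L$ of operators. Goal, preconditions and effects are partial assignments. All operators in this paper cost 1. We write $g^*(s)$ for the distance from $I$ to a state $s$ and $h^*(s)$ for the goal distance of $s$. A state is *alive* if both are finite. With a consistent, goal-aware heuristic $h$, A\* expands every state with $g^*(s)+h(s)<h^*(I)$ that is not a goal state (Pearl 1984).

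### Abstractions

An abstraction $\alpha$ maps states to abstract states and preserves transitions and goal states. For a cost function $c:L\to\mathbb R$, the value $h^\alpha(s,c)$ is the infimum of the costs of abstract paths from $\alpha(s)$ to a goal.

A *merge-and-shrink representation* (Helmert et al. 2014) is a binary tree with one leaf per variable and a finite set of values at each node. The value of a leaf is a function of its variable. The value of an inner node is a function of the values of its children. The abstract state is the value of the root, and the *width* is the size of the largest value set.

A *Cartesian abstraction* (Seipp and Helmert 2018) partitions the states into products of subsets of the variable domains.

By an *abstraction of size at most $k$* we always mean a merge-and-shrink abstraction of width at most $k$ or a Cartesian abstraction with at most $k$ states. This includes projections with at most $k$ states. Some restriction on the representation is necessary: grouping states by $\min(h^*(s),h^*(I))$ gives an abstraction with $h^*(I)+1$ states that is perfect in $I$.

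### Cost Partitioning

A (general) cost partition assigns real-valued cost functions $c_i$ to abstractions $\alpha_i$ such that $\sum_i c_i(\ell)\le 1$ for all $\ell\in L$. Its value $\sum_i h^{\alpha_i}(s,c_i)$ is admissible. We write $h^{\mathrm{OCP}}_A(s)$ for the best value over a set $A$ of abstractions.

Pommerening et al. (2021) show that, for a solvable task, $h^{\mathrm{OCP}}_A(I)$ is the value of the *master problem*

$$\text{Maximize }\sum_j h_j\delta_j\quad\text{subject to}\quad\sum_j \delta_jc_j(\ell)\le 1\ \text{ for all }\ell\in L,\qquad\delta\ge0 .$$

It has finitely many columns $j$, each given by an abstraction $\alpha_j\in A$, a cost function $c_j$ and a number $h_j\le h^{\alpha_j}(I,c_j)$. An optimal dual solution is an operator count of total cost $h^{\mathrm{OCP}}_A(I)$ for which every abstraction in $A$ has a consistent flow.

## Additive Certificates

We prove our bound for a class of heuristics that contains cost partitioning and its usual generalizations.

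**Definition 1.** *A* feature *of width $w$ is a real-valued function of the root value of a merge-and-shrink representation of width $w$. A function is* $K$-additive *if it is a sum of at most $K$ features of width at most $K$, each with its own tree. A function $h$ is a* certificate *if $h(s)\le0$ for all alive goal states and $h(s)\le1+h(s')$ for all transitions $s\to s'$ between alive states.*

Only values on alive states matter. Summing along paths shows that a certificate satisfies

$$h(I)-g^*(s)\ \le\ h(s)\ \le\ h^*(s)\qquad\text{for all alive }s.\tag{1}$$

The indicator function of a Cartesian set has width 2. Hence every real-valued function of an abstraction of size at most $k$, with $k\ge2$, is $k$-additive. Consistent, goal-aware potential heuristics with at most $K$ conjunctive features (Pommerening, Helmert, and Bonet 2017) are $K$-additive certificates. So are transition cost partitionings (Keller et al. 2016) over at most $K/k$ abstractions of size at most $k$, if their value in $I$ is finite. For operator cost partitioning, the master problem lets us drop the limit on the number of abstractions.

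**Lemma 1.** *Let $A$ be any set of abstractions of size at most $k$ of a solvable task, where $k\ge2$. There is a $k|L|$-additive certificate $h$ with $h(I)\ge h^{\mathrm{OCP}}_A(I)$.*

*Proof.* The master problem is feasible, bounded and has $|L|$ rows. It thus has an optimal basic solution with at most $|L|$ positive entries. Let $h(s)=\sum_j\delta_jh^{\alpha_j}(s,c_j)$, summing over these entries.

For alive $s$, no summand is $\infty$, because $s$ reaches a goal. None is $-\infty$, because $s$ is reachable and $h^{\alpha_j}(I,c_j)\ge h_j$. Each summand is at most 0 in goal states and drops by at most $\delta_jc_j(\ell)$ along a transition with label $\ell$. These drops add up to at most 1. ∎

Additive certificates can absorb any search that uses only one of them. The argument is the $P-g$ update of Holte et al. (1996).

**Proposition 1.** *Let $h$ be a $K$-additive certificate of a solvable task, $K\ge2$, and let $C$ be the set of alive states with $g^*(s)+h(s)<h^*(I)$. There is a $(K+|C|)$-additive certificate that is perfect in $I$.*

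*Proof.* The function $h^*(I)-g^*(s)$ is a certificate, and so is its maximum with $h$. This maximum is perfect in $I$ and differs from $h$ only on $C$. One feature of width 2 corrects each state of $C$. ∎

Our main result is that nothing comparable holds for a search that uses two. From now on, $n$ is even and sufficiently large, and

$$\kappa=\lfloor n^{1/3}/50\rfloor,\qquad K=2^\kappa .$$

**Theorem 1.** *There are unit-cost tasks $\Pi_n$ with $n+1$ variables, size polynomial in $n$ and $h^*(I)=\Theta(n^3)$, in which $I$ has two successors and all reachable states are alive, such that:*

*(a) The maximum of two fixed general cost partitions over projections to at most two variables equals $h^*$ in every reachable state other than $I$.*

*(b) Every $K$-additive certificate $h$ has $h(I)=O\big(\sqrt{\log n/n}\big)\cdot h^*(I)$.*

*(c) For every $K$-additive certificate $h$ with $h(I)\ge0$, A\* with the heuristic $\max(h,0)$ expands at least $2^n$ states.*

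With the heuristic from (a) and ties broken towards lower estimates, A\* expands only the states of one optimal plan. Part (b) and Lemma 1 show what happens without search.

**Corollary 1.** *Let $A$ contain all merge-and-shrink and Cartesian abstractions of $\Pi_n$ of size at most $K/|L|=2^{\Omega(n^{1/3})}$. Then $h^{\mathrm{OCP}}_A(I)=O(\sqrt{\log n/n})\cdot h^*(I)$, and some operator count of this cost has a consistent flow in every abstraction in $A$.*

Part (c) applies to the KEEPCP strategy of Pommerening et al. (2021), which keeps the partition computed for the initial state, if it is run on a subset of $A$ with basic solutions. It also gives a worst-case justification for maximizing over several partitions (Seipp, Keller, and Helmert 2020). Two partitions over pairs of variables can be exponentially better than an optimal one over all of $A$.

## The Tasks

The idea is as follows. The first operator sets a counter to $+1$ or $-1$. The plan then writes $n$ bits, adds a quadratic function of them to the counter, and subtracts it again. The counter has to end at 0, and correcting it is expensive. Small projections can prove that the addition and the subtraction cancel on average. This is enough once the sign is known, but before that, the two signs also cancel on average.

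### Adding and Subtracting a Polynomial

We describe the mechanism in a form that we can reuse. Consider $m$ *terms* $(V_i,w_i)$ with $\emptyset\ne V_i\subseteq\{1,\dots,n\}$ and weights $w_i$ in $\mathbb Z$ or in $\mathbb Z^2$. For $x\in\{0,1\}^n$, let $x_{V_i}=\prod_{u\in V_i}x_u$.

There are $D=n+2m$ *stages*. Stage $u\le n$ *touches* bit $u$. Stages $n+i$ and $n+m+i$ belong to term $i$ and touch the bits in $V_i$.

The *control variable* $Y$ has the initial value $\mathit{start}$ and values $(j,z)$. Here $j\in\{0,\dots,D\}$ is the number of completed stages and $z$ is a *counter* from a finite range. Each bit $u$ has a variable $X_u$ with initial value $\bot$ and goal value $\top$. Its other values $(b,j)$ record the value $b$ of the bit and the last stage $j$ that touched it.

Stage $j$ has one operator $o$ for each counter value $z$ and each assignment $x$ to the bits it touches, provided that the new counter value is in range:

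- It changes $Y$ from $(j-1,z)$ to $(j,z+\Delta(o))$. Here $\Delta(o)$ is $0$ for $j\le n$, it is $w_ix_{V_i}$ for $j=n+i$, and it is $-w_ix_{V_i}$ for $j=n+m+i$.
- For each touched bit $u$, it changes $X_u$ from $(x_u,j')$ to $(x_u,j)$, where $j'$ is the previous stage touching $u$. In the first stage touching $u$, the old value is $\bot$ instead. In the last one, the new value is $\top$ instead.

All other operators belong to links. A *link* of length $l$ from one value of $Y$ to another is a chain of $l$ operators that mention only $Y$ and pass through fresh values of $Y$. They have $\Delta(o)=0$. Inside a link there is only one way to continue, both in the task and in the projection to $Y$. Goal distances and the estimates below therefore equal their values at the end of the link plus the number of remaining steps, and we need not treat such states separately.

The *offset* of a reachable state with $Y=(j,z)$ is $t=z-\sum_i w_ix_{V_i}$, where the sum ranges over the terms that have been added but not yet subtracted. Stage operators preserve the offset, and $t=z$ for $j\in\{0,D\}$.

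**Lemma 2.** *For every real vector $\lambda$ of the same dimension as the counter, there is a cost partition over the projections to $\{Y\}$ and to the sets $\{X_u\mid u\in V_i\}$ with the following property. In every reachable state with $Y=(j,z)$ and offset $t$, its value is at least*

$$\inf_\pi\ \big(|\pi|-\lambda\cdot(z+\Delta(\pi)-t)\big),\tag{2}$$

*where $\pi$ ranges over the goal paths from $(j,z)$ in the projection to $\{Y\}$, and $\Delta(\pi)$ sums $\Delta$ along $\pi$.*

*Proof.* Use one copy of a projection per term. Merging copies by adding their cost functions cannot lower the value. In the copy for term $i$, an operator $o$ from a stage of term $i$ costs $\lambda\cdot\Delta(o)$, and all other operators cost 0. In the projection to $\{Y\}$, every operator costs $1-\lambda\cdot\Delta(o)$. The costs of each operator add up to 1.

Consider a goal path in the copy for term $i$. Because the variables record stages, the path uses exactly one operator from each remaining stage of term $i$. Bits do not change once written. The path therefore costs 0 if both or neither of these stages remain, and $-\lambda\cdot w_ix_{V_i}$ if only the subtraction remains. Together the copies contribute $-\lambda\cdot(z-t)$. A path $\pi$ in the projection to $\{Y\}$ costs $|\pi|-\lambda\cdot\Delta(\pi)$. ∎

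### The Task $\Pi_n$

Let $\Gamma$ be a graph on $\{1,\dots,n\}$, to be chosen in Lemma 4, and let

$$Q(x)=\sum_{uv\in\Gamma}x_ux_v,\qquad R=n^2,\qquad M=n^3 .$$

Note that $0\le Q(x)\le R$. The terms of $\Pi_n$ are the $m$ edges of $\Gamma$, each with weight 1. The counter ranges over $[-4R,4R]$, and the goal value of $Y$ is $(D,0)$. There are two kinds of links:

- links of length 1 from $\mathit{start}$ to $(0,1)$ and to $(0,-1)$;
- *shifts* of length $M$ from $(j,z)$ to $(j,z')$, for $j\in\{0,D\}$ and all $z,z'\in[-3R,3R]$ with $|z-z'|=1$.

The task has $O(n^5)$ operators. Reachable states have offsets in $[-3R,3R]$, so the counter range never blocks a stage. Only shifts change the offset. A reachable state with $Y=(j,z)$ and offset $t$ thus has

$$h^*=D-j+M|t|,$$

and $h^*(I)=1+D+M$.

*Proof of Theorem 1(a).* Take the partitions from Lemma 2 for $\lambda=M$ and $\lambda=-M$. Given a state with offset $t$, choose $\sigma\in\{1,-1\}$ with $\sigma t=|t|$. Suppose that $\pi$ contains $l$ shifts with net effect $\eta$. Then $|\eta|\le l$ and $z+\Delta(\pi)+\eta=0$. For $\lambda=\sigma M$, the expression in (2) is

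$$D-j+Ml+\sigma M(\eta+t)\ \ge\ D-j+M|t| .$$

Equality with $h^*$ follows from admissibility. ∎

## The Lower Bound

We first show that bounded $K$-additive functions are almost uncorrelated with $e^{\mathrm i\theta Q(x)}$ unless $\theta$ is small. It will follow that, on average, a certificate depends smoothly on the offset. It then cannot follow the kink of $M|t|$ at $t=0$.

A *half* is a set $S\subseteq\{1,\dots,n\}$ of size $n/2$. Let $N=2^{n/2}$. For a function $f$ on $\{0,1\}^n$, let $f_S$ be the $N\times N$ matrix of its values, with rows indexed by the bits in $S$ and columns by the other bits.

### Additive Functions Have Deficient Rank

The next proof adapts the imbalance argument of Raz (2009) to merge trees.

**Lemma 3.** *If $f:\{0,1\}^n\to\mathbb R$ is $K$-additive, then $\operatorname{rank}f_S\le N/K$ for more than 50% of all halves $S$.*

*Proof.* Let $b=(128\kappa)^2$ and consider one feature. Repeatedly mark a lowest node of its tree that has at least $b$ unassigned bits below it, and assign these bits to a new *block*. Each child of that node has fewer than $b$ unassigned bits, so the block has between $b$ and $2b$ bits. We obtain blocks $B_1,\dots,B_r$ and a remainder $B_0$ with fewer than $b$ bits. Since $n\ge50^3\kappa^3$,

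$$r\ \ge\ \frac{n-b}{2b}\ \ge\ \frac n{3b}\ \ge\ 2\kappa .$$

Let $\tau$ assign a value to each marked node. There are at most $K^r$ such assignments. The value of the $i$-th marked node is determined by the bits in $B_i$ and the values of its nearest marked descendants. Let $\chi_{\tau,i}$ indicate that this computation returns the value prescribed by $\tau$ when the values of those descendants are taken from $\tau$. It depends only on the bits in $B_i$.

By induction from the leaves, $\prod_{i=1}^r\chi_{\tau,i}(x)=1$ exactly if $\tau$ lists the true values for $x$. Given these values, the feature is a function $\chi_{\tau,0}$ of the bits in $B_0$. The feature therefore equals $\sum_\tau\prod_{i=0}^r\chi_{\tau,i}$.

For a half $S$, let $\beta_i=\big||B_i\cap S|-|B_i\setminus S|\big|$. The matrix of each product is a Kronecker product whose $i$-th factor has $2^{|B_i\cap S|}$ rows and $2^{|B_i\setminus S|}$ columns. Its rank is at most

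$$\prod_i2^{(|B_i|-\beta_i)/2}=N\cdot2^{-\sum_i\beta_i/2}.$$

Call $S$ *bad* for the feature if $\beta_i<8\kappa$ for at least $r/2$ of the blocks $B_1,\dots,B_r$. If $S$ is not bad, the feature has rank at most $K^r\cdot N2^{-2\kappa r}\le N/K^2$. If $S$ is bad for none of the at most $K$ features, then $\operatorname{rank}f_S\le N/K$.

Now put each bit into $S$ independently with probability $1/2$. At most $8\kappa$ values of $|B_i\cap S|$ give $\beta_i<8\kappa$, and each has probability at most $1/\sqrt b$. So this event has probability at most $1/16$, independently for $i=1,\dots,r$. Thus $S$ is bad for a given feature with probability at most $2^r16^{-r/2}=2^{-r}\le K^{-2}$, and for some feature with probability at most $1/K$.

The set $S$ is a half with probability at least $1/(n+1)$. The fraction of halves that are bad for some feature is therefore at most $(n+1)/K<1/2$. ∎

### Random Quadratic Functions Are Far from Deficient Rank

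Let $p=4R+1$ and $\theta_0=16\sqrt{\ln n/n}$. The *frequencies* are the numbers $2\pi a/p$ for integers $|a|\le2R$. Let $\Theta$ consist of $\pi$ and all frequencies with $|\theta|\ge\theta_0$.

**Lemma 4.** *There is a graph $\Gamma$ without isolated vertices such that all $K$-additive $f:\{0,1\}^n\to\mathbb R$ and all $\theta\in\Theta$ satisfy*

$$\Big|\mathbb E_x\big[f(x)e^{\mathrm i\theta Q(x)}\big]\Big|\ \le\ nK^{-1/4}\max_x|f(x)|,$$

*where $x$ is uniform. A uniformly random graph has these properties with probability $1-O(n^{-2})$.*

*Proof.* Fix a half $S$ and $\theta\in\Theta$. Let $U=(e^{\mathrm i\theta Q})_S$, with singular values $\sigma_1\ge\sigma_2\ge\dots$. Then

$$\sum_l\sigma_l^4=\operatorname{tr}\big((UU^*)^2\big)=\sum_{a,a',b,b'}\exp\Big(\mathrm i\theta\sum_{uv\in\Gamma,\ u\in S,\ v\notin S}(a_u-a'_u)(b_v-b'_v)\Big),$$

where $a,a'$ range over rows and $b,b'$ over columns. Edges within one side cancel.

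Let $\Gamma$ be uniformly random, $\nu=n/2$ and $\rho=\cos(\theta/2)$. If $a,a'$ differ in $i$ bits and $b,b'$ in $j$ bits, the expectation of the summand has absolute value $\rho^{ij}$. Hence

$$\mathbb E_\Gamma\sum_l\sigma_l^4\ \le\ N^2\sum_{i,j=0}^{\nu}\binom\nu i\binom\nu j\rho^{ij}.$$

We have $0\le\rho\le e^{-\theta^2/8}$, so $\rho^{\nu/16}\le e^{-\theta_0^2n/256}=1/n$. The terms with $j\ge\nu/16$ therefore sum to at most $N(1+1/n)^\nu\le2N$, and so do those with $i\ge\nu/16$. The other terms sum to at most $2^{2H(1/16)\nu}\le N$, where $H$ is the binary entropy. The expectation is thus at most $5N^3$.

Call $S$ *flat* if $\sum_l\sigma_l^4\le n^4N^3$ for all $\theta\in\Theta$. Since $|\Theta|\le5n^2$, Markov's inequality shows that a fixed half fails to be flat with probability at most $25/n^2$. By Markov's inequality again, at least 50% of all halves are flat with probability at least $1-50/n^2$. Isolated vertices occur with exponentially small probability. Fix a graph that has this many flat halves and no isolated vertex.

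Given $f$, Lemma 3 now provides a flat half $S$ for which $f_S$ has rank $r\le N/K$. We finish with a standard spectral estimate. Von Neumann's trace inequality (Horn and Johnson 2013) bounds the entrywise inner product of two matrices by the inner product of their ordered singular values. With two applications of Cauchy-Schwarz, this gives

$$\Big|\sum_{a,b}f_S(a,b)U(a,b)\Big|\le\|f_S\|_F\Big(\sum_{l\le r}\sigma_l^2\Big)^{1/2}\le N\max|f|\cdot(rn^4N^3)^{1/4}.$$

Dividing by $N^2$ proves the claim. ∎

We use this graph in $\Pi_n$. The bound depends only on the largest value of $f$, however large its individual features are.

### Certificates Are Smooth in the Offset

*Proof of Theorem 1(b) and (c).* Let $h$ be a $K$-additive certificate. We may assume $h(I)\ge0$.

For $x\in\{0,1\}^n$ and $|z|\le2R$, let $s(x,z)$ be the state after stage $n+m$ with bits $x$ and counter $z$. Its offset $t=z-Q(x)$ lies in $[-3R,2R]$, so it is alive. It has $h^*=m+M|t|$ and $g^*=1+n+m+M\big||t|-1\big|$. By (1),

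$$|h(s(x,z))|\le M(|t|+2).\tag{3}$$

For fixed $z$, the value of $Y$ in $s(x,z)$ is constant and that of $X_u$ depends only on $x_u$. Hence $x\mapsto h(s(x,z))$ is $K$-additive. By (3), its absolute values are $O(n^5)$.

*Averaging.* Let $\langle\cdot\rangle$ denote the representative modulo $p$ in $[-2R,2R]$. For integers $t$, define the $p$-periodic function

$$F(t)=\mathbb E_x\big[h\big(s(x,\langle Q(x)+t\rangle)\big)\big].$$

Let $|t|\le2R$. The state in this expression has offset $t$ unless $Q(x)+t>2R$. In that case $t>R$, and the offset $t-p$ has absolute value at most $3R<3t$. With (1) and (3), we get

$$|F(t)|\le M(3|t|+2),\qquad F(0)\le m,\qquad F(\pm1)\ge h(I)-(1+n+m).\tag{4}$$

*Removing high frequencies.* Write $F(t)=\sum_\theta\hat F(\theta)e^{\mathrm i\theta t}$, summing over the $p$ frequencies. Substituting $z=\langle Q(x)+t\rangle$ gives

$$\hat F(\theta)=\frac1p\sum_{|z|\le2R}e^{-\mathrm i\theta z}\ \mathbb E_x\big[h(s(x,z))e^{\mathrm i\theta Q(x)}\big].$$

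For $|\theta|\ge\theta_0$, Lemma 4 yields $|\hat F(\theta)|=O(n^6K^{-1/4})$, which is at most $1/p$ for large $n$. The real trigonometric polynomial $G(t)=\sum_{|\theta|<\theta_0}\hat F(\theta)e^{\mathrm i\theta t}$ therefore satisfies $|G(t)-F(t)|\le1$ for all integers $t$.

*Damping large offsets.* Let $d=\lceil\theta_0p/(2\pi)\rceil$ and

$$W(t)=\frac1{2d+1}\sum_{a=-d}^de^{2\pi\mathrm iat/p}=\frac{\sin((2d+1)\pi t/p)}{(2d+1)\sin(\pi t/p)} .$$

The frequencies of $W$ are at most $2\theta_0$ in absolute value. We have $|W|\le1$, $W(0)=1$ and $W(1)=W(-1)\ge\cos(2\theta_0)\ge1/2$. For $1\le|t|\le2R$, the inequality $|\sin(\pi t/p)|\ge2|t|/p$ gives $|W(t)|\le2/(\theta_0|t|)$.

The product $T=GW$ has period $p$ and frequencies of absolute value at most $3\theta_0$. By (4), $|G(t)|\le3M(|t|+1)$ for integers $|t|\le2R$. Hence $|T(t)|\le6M/\theta_0+3M\le9M/\theta_0$ for all integers $t$.

*Bounding the curvature.* Bernstein's inequality (Zygmund 2002) states that a trigonometric polynomial with frequencies in $[-\omega,\omega]$ satisfies $\|T'\|\le\omega\|T\|$, where $\|\cdot\|$ is the supremum norm on $\mathbb R$. Every real number is within $1/2$ of an integer, so $\|T\|\le9M/\theta_0+\frac32\theta_0\|T\|$. For large $n$, this implies $\|T\|\le18M/\theta_0$. Two more applications give

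$$T(1)+T(-1)-2T(0)\ \le\ \|T''\|\ \le\ 9\theta_0^2\|T\|\ \le\ 162\,\theta_0M .$$

Since $T(0)\le m+1$ and $W(\pm1)\ge1/2$, we obtain

$$F(1)+F(-1)\ \le\ 4(m+1)+324\,\theta_0M+2\ =\ O(\theta_0M).\tag{5}$$

Together with (4), this shows $h(I)=O(\theta_0M)$, which is (b).

For (c), consider the states $s(x,Q(x)\pm1)$. As $\Gamma$ has no isolated vertex, they still store all bits, so there are $2^{n+1}$ of them. On these states, $g^*=1+n+m$. The sum $g^*+h$ is non-negative by (1) and has average $O(\theta_0M)=o(M)$ by (5). At least $2^n$ of the states therefore have $h<M$. They satisfy $g^*+\max(h,0)<h^*(I)$, so A\* expands them. ∎

## Extensions

### Larger Gaps in Tasks Where All Plans Are Optimal

The proof above uses states with large offsets, which lie on no optimal plan. One might hope that pruning such states restores the power of cost partitioning. The following variant has no suboptimal plans at all, and its gap is much larger. In exchange, the initial state has more successors and the search uses larger projections.

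**Theorem 2.** *For every integer $M\ge1$ there is a unit-cost task of size polynomial in $n$ and $M$, and a number $D\le n^4$, such that every plan costs $D+2+M$ and:*

*(a) With optimal general cost partitioning over projections to at most four variables, every reachable state $s\ne I$ has $g^*(s)+h^{\mathrm{OCP}}(s)\ge h^*(I)$.*

*(b) Every $K$-additive certificate has $h(I)\le D+2+4nK^{-1/4}h^*(I)$.*

If $M$ is any fixed polynomial in $n$, the last term tends to 0. One expansion then raises the provable lower bound by almost $M$.

*Proof.* We use the graph from Lemma 4 and a counter in $[-R,R]\times[-R^2,R^2]$. There is one term for each ordered pair $(e,e')$ of edges. Its bits are $e\cup e'$, and its weight is $(1,1)$ if $e=e'$ and $(0,1)$ otherwise. These $m$ terms add up to $(Q,Q^2)$, and $D=n+2m\le n^4$.

The goal value of $Y$ is a new value $\mathit{end}$. For each $q\in\{0,\dots,R\}$, there is a link from $\mathit{start}$ to $(0,-(q,q^2))$ and a link from $(D,-(q,q^2))$ to $\mathit{end}$. Their lengths are $1$ and $M+1$ for even $q$, and $M+1$ and $1$ for odd $q$. In stage $n+m+1$, we keep only the operators that start from the counter value $(0,0)$. This does not affect the proof of Lemma 2.

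A plan thus picks $q$, writes some $x$ with $Q(x)=q$, and leaves through the final link for $q$. It costs $D+2+M$.

(a) Consider a state with $j$ completed stages and offset $t=-(q,q^2)$. Apply Lemma 2 with $\lambda=M(-2q,1)$. Let $l_{q'}$ be the length of the final link for $q'$. If $\pi$ ends with this link, the expression in (2) equals

$$D-j+l_{q'}+M(q'-q)^2\ \ge\ D-j+l_q .$$

Adding $g^*=M+2-l_q+j$ gives $h^*(I)$.

(b) Let $\gamma=h(I)-(D+2)$. We may assume $\gamma\ge0$. For each $x$, the state $s(x)$ with bits $x$ and $Y=(n+m,(0,0))$ is alive. The function $f(x)=h(s(x))$ is $K$-additive. By (1), it satisfies $|f|\le h^*(I)$, as well as $f(x)\ge m+1+\gamma$ if $Q(x)$ is even and $f(x)\le m+1$ if $Q(x)$ is odd.

Let $a=m+1+\gamma/2$, so $0\le a\le h^*(I)$. Then $(f(x)-a)(-1)^{Q(x)}\ge\gamma/2$ for all $x$. We take expectations and apply Lemma 4 with $\theta=\pi$, once to $f$ and once to the constant $a$. This gives $\gamma/2\le2nK^{-1/4}h^*(I)$. ∎

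### Integer Operator Counts

Pommerening et al. (2021) also mention solving the operator-counting problem over the integers. The results above do not cover this, since an integer solver can branch on the first operator. A separate, more elementary construction shows that this variant cannot replace search either. It hides the decisive choice in the order of the operators. The counting argument follows the lower bounds for expander formulas by Bova et al. (2014).

**Theorem 3.** *There is a constant $\varepsilon>0$ such that, for all large even $n$ and all $M\ge1$, there is a unit-cost task of size polynomial in $n$ and $M$ with $h^*(I)=M$ and the following properties:*

*(a) With the maximum over projections to five variables, A\* expands $O(n)$ states besides those of one optimal plan.*

*(b) There is a set $O$ of $O(n)$ operators such that every merge-and-shrink or Cartesian abstraction of size less than $2^{\varepsilon n}$ has an abstract plan that uses each operator in $O$ exactly once and no other operator.*

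*Proof.* Let $\Gamma$ be a 3-regular graph on $n$ vertices in which at least $13\varepsilon n$ edges leave every vertex set of size between $n/3$ and $2n/3$. Such expanders exist for some constant $\varepsilon>0$ (Hoory, Linial, and Wigderson 2006).

The task has binary variables $x_u$ for vertices, $\mathit{ok}_e$ for edges and $\mathit{done}$, and a control variable $Y$. Initially $Y=\mathit{choose}$, the vector $x$ is the indicator of the endpoints of one edge, and all other variables are 0. The goal is $\mathit{done}=1$. The set $O$ consists of the following operators.

| Operator | Precondition | Effect |
|---|---|---|
| $\mathit{select}_e$ | $Y=\mathit{choose}$ | $x:=$ indicator of $e$ |
| $\mathit{commit}$ | $Y=\mathit{choose}$ | $Y:=\mathit{work}$ |
| $\mathit{raise}_u$ | $Y=\mathit{work}$ | $x_u:=1$ |
| $\mathit{check}_{e,u}$ for $u\in e$ | $Y=\mathit{work}$, $x_u=0$ | $\mathit{ok}_e:=1$ |
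| $\mathit{finish}$ | $Y=\mathit{work}$, all $\mathit{ok}_e=1$ | $\mathit{done}:=1$, $x:=0$ |
| $\mathit{back}$ | $Y=\mathit{work}$, $\mathit{done}=1$ | $Y:=\mathit{choose}$ |

In addition, a chain of $M$ operators leads from $Y=\mathit{choose}$ through fresh values of $Y$, and its last operator sets $\mathit{done}:=1$.

(a) After committing to an edge $e=uv$, the variable $\mathit{ok}_e$ can never be set. The projection to $\{Y,\mathit{done},x_u,x_v,\mathit{ok}_e\}$ detects this dead end. Hence $h^*(I)=M$. These projections are also perfect on the chain, and entering the chain after a selection costs $M+1$ in total. Apart from the optimal plan, A\* thus expands only states with $Y=\mathit{choose}$, of which $3n/2$ are reachable.

(b) Let $s(x)$ be the state with $Y=\mathit{work}$, bits $x$ and all other variables 0. Suppose that $\alpha(s(x))=\alpha(s(x'))$, where $x$ contains an edge and $x'$ is an independent set.

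We reach $s(x)$ with one selection, $\mathit{commit}$ and some raises. From $s(x')$, we can apply one check per edge, then $\mathit{finish}$, the unused checks, the unused raises, $\mathit{back}$ and the unused selections. The two paths join in the abstraction and use each operator in $O$ once. It remains to find $x$ and $x'$.

A merge tree has a node with between $n/3$ and $2n/3$ of the variables $x_u$ below it. Let $S$ be the set of their vertices. For a Cartesian abstraction, let $S$ be any half. Greedily choose edges leaving $S$, discarding for each chosen edge the at most 12 others that touch it or a neighbor of its endpoints. This yields an induced matching $u_1v_1,\dots,u_\mu v_\mu$ with $u_i\in S$, $v_i\notin S$ and $\mu\ge\varepsilon n$.

For $J,J'\subseteq\{1,\dots,\mu\}$, let $x^{J,J'}$ be the indicator of $\{u_i\mid i\in J\}\cup\{v_i\mid i\notin J'\}$. This set is independent exactly if $J\subseteq J'$.

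The size of $\alpha$ is below $2^\mu$. So there are distinct $J,J'$ for which $s(x^{J,J})$ and $s(x^{J',J'})$ have the same value at the chosen node, or lie in the same Cartesian set. Name them so that $J\not\subseteq J'$. In both cases, $x=x^{J,J'}$ and $x'=x^{J',J'}$ satisfy $\alpha(s(x))=\alpha(s(x'))$. ∎

Integer operator counting over the flow constraints of all these abstractions therefore returns $O(n)$, however large $M$ is.

## Future Work

We see three open questions. Firstly, the exponent $n^{1/3}$ comes from Lemma 3, while $\Pi_n$ has $2^n\cdot\mathrm{poly}(n)$ reachable states. We do not know whether the bound can be raised to $2^{\Omega(n)}$.

Secondly, our proof needs the sum itself to be consistent, because this is what bounds its values. It does not cover heuristics that apply a nonlinear function to an inconsistent sum. Such heuristics may be a way to strengthen planners that do not search.

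Finally, it would be useful to know which benchmark domains contain the kind of case distinction used here. A practical method could look for such distinctions in the solution of the master problem and branch on them instead of refining its abstractions.

## Conclusions

We studied whether Dantzig-Wolfe decomposition over small merge-and-shrink and Cartesian abstractions can take over the work of search. In the worst case, it cannot. A search with one cost partition can be absorbed into an additive heuristic with linear overhead. With two cost partitions over pairs of variables, a single expansion can be worth more than every consistent, goal-aware sum of $2^{\varepsilon n^{1/3}}$ functions of abstractions of that size. Further constructions show that large gaps remain when all plans are optimal and when operator counts must be integers.
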